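\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4-2}

\newcommand{\de}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lam}[1]{\lambda_{(#1)}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1 - }}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Spectral order statistics of non-Gaussian Wigner matrices:\\ many outliers can be cheaper, per eigenvalue, than one}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For Gaussian random matrices, the rate function $\psi(c,x)$ of the $\lceil cN\rceil$th smallest eigenvalue is convex in $c$, and outside the spectrum its slope at $c=0$ equals the rate function $\Psi(x)$ of the smallest eigenvalue. We prove that both properties can fail for real Wigner matrices with sub-Gaussian entries. For the Gaussian ensemble perturbed by rare one-sided jumps, we compute the slope and $\Psi$ at every threshold outside the spectrum, in the limit of vanishing jump probability. They leave the Gaussian curve at two different transitions, and at any given threshold their ratio can be made arbitrarily close to $1/2$. For every sub-Gaussian law we find the slope to leading order at large thresholds, where the factor $1/2$ is optimal. The saving comes from planting generalized quadrangles. A second example violates convexity by an arbitrarily large factor.
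\end{abstract}

\maketitle

\head{Introduction}The spectrum of a large Gaussian matrix has two kinds of large deviations. Moving a finite fraction of the $N$ eigenvalues costs an energy of order $N^2$ \cite{BG,DM}, while pulling out a single one costs order $N$ \cite{BDG,MV}. P\'erez Castillo \cite{PC} described both with one function $\psi(c,x)$, the Coulomb gas rate function of the eigenvalue with label $k=cN$. This function is convex in $c$, and its slope at the end of the range of $c$ reproduces the rate function of the extreme eigenvalue (see \cite{MMSV} for an earlier instance). In other words, $k$ outliers cost $k$ times as much as one, as long as $k/N$ is small. Ref.~\cite{PC} singles out this matching and proposes the study of other ensembles. Here we ask how far it extends to matrices with independent entries.

The known results for several outliers are additive. They cover the Gaussian Orthogonal Ensemble (GOE) at fixed $k$ \cite{ABC}, and Wigner matrices with \emph{sharp} sub-Gaussian entries \cite{GH} for $k=o(N/\ln N)$, under a concentration assumption \cite{HK}. For more general sub-Gaussian entries the rate function of one extreme eigenvalue is known, and it becomes non-universal beyond a localization transition \cite{AGH,CDG}. Neeman, Radin and Sadun \cite{NRS} treated a fixed number of eigenvalues at distances much larger than the width of the spectrum. They need a sign condition on the entries, and note that their bounds do not match without it.

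In this Letter we show that skewed entries break the matching. We work at fixed thresholds on the scale of the spectrum, with $k$ ranging up to a small multiple of $N$. Suppose that large positive entries are cheap and large negative ones are not. One negative outlier is then produced by planting a complete bipartite graph, which wastes half of its weight on a positive eigenvalue. For many outliers almost all of this waste can be avoided, using the collinearity graphs of generalized quadrangles. The lopsided spectrum of these graphs was pointed out by Elphick and Linz \cite{EL}, and Zhang \cite{Zhang} showed that they are nearly extremal for the square energies of graphs.

\head{Setting and summary of results}Let $\xi$ be a centered, non-constant real random variable, and put
\begin{equation}
\Lambda(s)=\ln\E\,\e^{s\xi},\qquad a_\pm=\sup_{\pm s>0}\frac{2\Lambda(s)}{s^2},\qquad a=\max(a_+,a_-),\qquad \rho=\frac{a_-}{a}\ .
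\end{equation}
We assume that $\xi$ is sub-Gaussian, $a<\infty$. Let $X$ be a symmetric $N\times N$ matrix with independent entries on and above the diagonal. Those above the diagonal are copies of $\xi$. The diagonal ones are centered and obey $\ln\E\,\e^{sX_{ii}}\le\Lambda(2s)/2$, which allows a zero diagonal, copies of $\xi$, and the GOE. The spectrum of $H=X/\sqrt N$ has edges $\pm2\sqrt{\operatorname{Var}\xi}$. We write $\lam1\le\lam2\le\dots$ for ordered eigenvalues and study
\begin{equation}
R_N(k,x)=-\frac1N\ln\Prob[\lam k(H)\le-x]\ .
\end{equation}
The rate of the smallest eigenvalue, the rate of the order statistics, and its slope are
\begin{equation}
\Psi(x)=\lim_{N\to\infty}R_N(1,x),\qquad
\psi(c,x)=\lim_{N\to\infty}\frac{R_N(\lceil cN\rceil,x)}{N},\qquad
\Sigma(x)=\lim_{c\to0}\frac{\psi(c,x)}{c}\ .
\end{equation}
We do not assume that these limits exist. Every bound on them is asserted for both the upper and the lower limits.

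Throughout, $G$ is a GOE matrix with density proportional to $\e^{-N\tr G^2/4}$, so that its edges are $\pm2$. For $x>2$ and $u\ge0$ let
\begin{equation}
\theta=\frac{x+\sqrt{x^2-4}}2,\qquad J_x(u)=\frac12\int_u^\infty\Big(x-y-\frac1y\Big)_+\de y\ .
\end{equation}
The integrand is supported on $[1/\theta,\theta]$. In our units, the matching of \cite{PC} reads $\Sigma(x)=\Psi(x)=J_x(0)$ for the GOE.

Our main example is $H=G+S$. Here $\sqrt N S$ is an independent Wigner matrix with zero diagonal and entries distributed as
\begin{equation}
Y=\sqrt b\,\big[(g-T)_+-\E(g-T)_+\big],\qquad g\ \text{standard normal}.\label{law}
\end{equation}
As $T\to\infty$ the entry law of $\sqrt NH$ tends to the Gaussian in total variation and in all moments, while $a=1+b$. Define
\begin{equation}
\Phi_b(x)=\min_{u\ge0}\Big\{\frac{u^2}{4b}+J_x(u)\Big\}\ .\label{Phi}
\end{equation}

\stmt{Theorem 1}\emph{Let $b>0$, $x>2$ and $\delta>0$. There are $K$ and $T_0$ such that, for each $T\ge T_0$, some $c_0>0$ satisfies
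\begin{equation}
\big|R_N(1,x)-\Phi_{b/2}(x)\big|\le\delta\quad(N\ge1/c_0),\qquad
\Big|\frac{R_N(k,x)}k-\Phi_b(x)\Big|\le\delta\quad(K\le k\le c_0N)\ .
\end{equation}
In particular $\Psi(x)\to\Phi_{b/2}(x)$ and $\Sigma(x)\to\Phi_b(x)$ as $T\to\infty$.}

\medskip
For general laws we need two extremal constants. Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $M_\pm$ for the \emph{entrywise} positive and negative parts of a matrix. Set
\begin{equation}
e_k=\inf_P\|P_+\|_2^2,\qquad m_k=\inf_\Gamma\frac{2|E(\Gamma)|}{\lam k(\Gamma)^2}\ .
\end{equation}
Here $P$ runs over orthogonal projections of rank $k$ and any size, and $\Gamma$ over graphs whose adjacency matrix has $\lam k(\Gamma)<0$.

\stmt{Theorem 2}\emph{For every sub-Gaussian law as above:}

\emph{(a) If $1\le k\le N$ and $x\ge\sqrt a$, then}
\begin{equation}
R_N(k,x)\ge\frac{k^2}{k-(1-\rho)e_k}\,\frac{x^2}{4a}-k\ln\frac{150x^2}{a}\ .\label{lower}
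\end{equation}

\emph{(b) For $x,\delta>0$ there is $c_0>0$ such that $R_N(k,x)\le(1+\delta)\,m_kx^2/(4a)$ for $1\le k\le c_0N$. If $\rho=1$, then $m_k$ may be replaced by $k$.}

\emph{(c) We have $e_1=1/2$, $e_k\le k/2$ and $k\le m_k\le 2k$. As $k\to\infty$,}
\begin{equation}
e_k\ge\big(3\cdot2^{-2/3}-o(1)\big)k^{2/3},\qquad m_k\le k+\big(2+o(1)\big)k^{2/3}\ .\label{twothirds}
\end{equation}

By (b), $\psi(c,x)\to0$ as $c\to0$. Convexity would therefore make $\psi(c,x)/c$ non-decreasing in $c$. This can fail by any factor, even without skewness.

\stmt{Theorem 3}\emph{For every $\epsilon>0$ there are a symmetric sub-Gaussian law, a threshold $x$ beyond the spectral edge, and numbers $\kappa>0$ and $0<c_0<c_1<1$, such that $\psi(c,x)\ge\kappa c$ for all $c\le c_0$, while $\psi(c_1,x)\le\epsilon\kappa c_1$.}

\head{Asymptotics}We first read off the phases in Theorem 1. Let $F(u)$ be the function minimized in \eqref{Phi}. For $x\le2\sqrt{1+1/b}$ it is increasing. For larger $x$ the only competitor of $u=0$ is the larger root $u_\star$ of $(1+1/b)u+1/u=x$, which lies in $(1/\theta,\theta)$. The $x$-derivative of $F(u_\star)-F(0)$ is $-(u_\star-1/\theta)/2$, which is negative and tends to $-\infty$. Hence $\Phi_b$ equals the GOE rate up to a point $x_b>2$, has a kink there, and is smaller afterwards. Since $F(u)$ decreases strictly with $b$ for $u>0$, we have $x_b<x_{b/2}$. In the limit $T\to\infty$ there are three phases:
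\begin{equation}
\begin{array}{ll}
\Sigma=\Psi=J_x(0),\qquad&2<x\le x_b\ ,\\
\Sigma<\Psi=J_x(0),&x_b<x\le x_{b/2}\ ,\\
\Sigma<\Psi<J_x(0),&x>x_{b/2}\ .
\end{array}
\end{equation}
In the middle phase the smallest eigenvalue still has the Gaussian rate, but the order statistics do not. As $b\to\infty$ the minimizer tends to $\theta$ and $4b\Phi_b(x)\to\theta^2$. Thus, \emph{at any given $x>2$, the ratio $\Sigma(x)/\Psi(x)$ can be made arbitrarily close to $1/2$.}

For a fixed sub-Gaussian law and $x\to\infty$, Theorem 2 gives
\begin{equation}
\Sigma(x)=\frac{x^2}{4a}+\mathcal O(\ln x),\qquad
\frac12-o(1)\le\frac{\Sigma(x)}{\Psi(x)}\le\frac{1+\rho}2+o(1)\ ,\label{far}
\end{equation}
and the ratio tends to $1$ if $\rho=1$. In the far tail, therefore, the factor $1/2$ cannot be lowered, and the matching holds to leading order if and only if $a_-\ge a_+$. When $\rho<1$, let $N$, $x$ and $k$ tend to infinity in this order. Then $4aR_N(k,x)/x^2-k$ lies between $1.88(1-\rho)k^{2/3}$ and $(2+o(1))k^{2/3}$, so the exponent $2/3$ is the same for all such laws.

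The centered adjacency matrix of the Erd\H{o}s--R\'enyi graph with $p<1/2$ is an example. It has $a_-=p(1-p)$ and $a_+=(1-2p)/\big(2\ln\frac{1-p}p\big)>a_-$ \cite{KS}. The matching fails at large $x$ for every such $p$, and $\rho\to0$ as $p\to0$. If $\rho\le0.04$, additivity fails at large $x$ already for $k=2$, because the pentagon gives $m_2\le15-5\sqrt5<4/(1+\rho)$.

\head{Derivation}We prove Theorem 2 first, since Theorem 1 uses it. The symbol $\|\cdot\|$ denotes the operator norm and $\preceq$ the order of quadratic forms. A condition $1\le k\le c_0N$ with $c_0$ small forces $N$ to be large. We use the following standard tools \cite{AGZ,V,LT}.
\begin{itemize}
\item A subset of the unit ball of a $d$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points. The supremum of a bilinear form over two unit balls is at most twice its maximum over $1/4$-nets.
\item If $\mathcal Q$ has relative entropy $D$ with respect to $\Prob$, then $\ln\Prob[E]\ge-(D+\ln2)/\mathcal Q[E]$.
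\item An $L$-Lipschitz function of independent standard Gaussians exceeds its mean by $t$ with probability at most $\e^{-t^2/2L^2}$. A convex $L$-Lipschitz function of independent variables bounded by $B$ exceeds its median by $t$ with probability at most $4\e^{-t^2/16B^2L^2}$ (Talagrand).
\item Let two centered continuous Gaussian processes on a compact set have equal variances, and let the covariances of $\mathcal X$ dominate those of $\mathcal Y$. Then $\max(\mathcal X+h)$ is stochastically smaller than $\max(\mathcal Y+h)$ for every deterministic continuous $h$ (Slepian).
\end{itemize}
We also use the semicircle law, the convergence of the norm of a Wigner matrix to the edge, and the usual bounds on the extreme singular values of Gaussian matrices.

\stmt{A. Proof of Theorem 2(c)}For a unit vector $v$ we have $\|(vv^T)_+\|_2^2=|v_+|^4+|v_-|^4\ge1/2$, with equality for $v=(1,-1)/\sqrt2$. So $e_1=1/2$, and direct sums give $e_k\le k/2$.

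The lower bound on $e_k$ uses the positivity method of \cite{DGS}. Write $P_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^k$. Draw $i$ and $j$ independently with probabilities $|v_i|^2/k$, and let $t$ be the cosine of the angle between $v_i$ and $v_j$. Then
\[
\|P_+\|_2^2=k^2\,\E\, t_+^2,\qquad \E\,t^2=1/k,\qquad \E\,t^n=\big|\E(v_i/|v_i|)^{\otimes n}\big|^2\ge0\ .
\]
With $\alpha=(2/k)^{1/3}$ we claim that
\begin{equation}
(t+\alpha)^2(t-\alpha^2/4)\le(1+3\alpha)\,t_+^2\qquad(|t|\le1)\ .\label{cubic}
\end{equation}
This is clear for $t\le\alpha^2/4$. Otherwise put $w=\alpha^2/t$. The left side divided by $t^2$ is at most $t+2\alpha+w(1-w/4)\le t+2\alpha+\min(1,w)$. Since $t\le\alpha$ or $w\le\alpha$, the claim follows. The coefficients of $t$ and $t^3$ on the left of \eqref{cubic} are positive, so its expectation is at least $(2\alpha-\alpha^2/4)/k-\alpha^4/4=\alpha(6-\alpha)/4k$. Hence $e_k\ge k\alpha(6-\alpha)/(4+12\alpha)$, which gives the first bound in \eqref{twothirds}.

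The squared eigenvalues of $\Gamma$ sum to $2|E(\Gamma)|$, so $m_k\ge k$. The $n$-fold \emph{blow-up} of a matrix replaces every entry by a constant $n\times n$ block. It multiplies the nonzero eigenvalues by $n$ and the number of nonzero entries by $n^2$. Blowing up two graphs until their relevant eigenvalues have ratio close to one, and taking the disjoint union, shows that $m_{k+l}\le m_k+m_l$. A single edge gives $m_1\le2$, so $m_k\le2k$.

For each prime $q$, the collinearity graph of a generalized quadrangle of order $(q,q^2)$ has $(q+1)(q^3+1)$ vertices and degree $q(q^2+1)$. Its least eigenvalue is $-(q^2+1)$, with multiplicity $k_q=q(q^2-q+1)$; see \cite{EL} or \cite[Theorem 1.15]{Zhang}. Therefore
\[
m_{k_q}\le k_q\frac{(q+1)^2}{q^2+1}\le k_q+\frac{2k_q}q\le k_q+2k_q^{2/3}\ .
\]
For large $k$ take the largest $k_q\le k$. By the prime number theorem $k'=k-k_q=o(k)$. Subadditivity gives $m_k-k\le2k^{2/3}+(m_{k'}-k')$, with $m_0=0$. Induction yields $m_k-k=\mathcal O(k^{2/3})$, and applying this to $k'$ yields the second bound in \eqref{twothirds}.\done

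\stmt{B. Proof of Theorem 2(a)}For symmetric $\Theta$ we have $\ln\E\,\e^{\tr\Theta X}\le\frac12\sum_{i,j}\Lambda(2\Theta_{ij})$. Chernoff's bound gives, for $y\ge0$,
\begin{equation}
\Prob[\tr\Theta H\ge y]\le\exp\Big(-\frac{Ny^2}{4(a_+\|\Theta_+\|_2^2+a_-\|\Theta_-\|_2^2)}\Big)\ .\label{chernoff}
\end{equation}
Put $\mu=k^2/(k-(1-\rho)e_k)\le2k$. If $U$ is $N\times k$ with orthonormal columns, the choice $\Theta=-UU^T$ yields
\begin{equation}
\Prob[\tr U^THU\le-ky]\le\e^{-N\mu y^2/4a}\ .\label{oneframe}
\end{equation}
Let $Z$ be the maximum of $\tr V^THW$ over $N\times k$ matrices $V,W$ of operator norm at most one. By \eqref{chernoff} and $1/4$-nets, $\Prob[Z>4kx]\le81^{Nk}\e^{-Nkx^2/a}$.

Take an $a/(8x^2)$-net, in operator norm, of the matrices with orthonormal columns. It has at most $(24x^2/a)^{Nk}$ points. If $\lam k(H)\le-x$ and $Z\le4kx$, the net point $U$ nearest to the matrix of the $k$ lowest eigenvectors has $\tr U^THU\le-k(x-a/x)$. Since $\mu(x-a/x)^2/4a\ge\mu x^2/4a-k$,
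\[
\Prob[\lam k(H)\le-x]\le\e^{-N\mu x^2/4a}\big[(24\e x^2/a)^{Nk}+81^{Nk}\big]\ .
\]
This implies \eqref{lower}, because $24\e+81<150$.\done

\stmt{C. Proof of Theorem 2(b)}A planted graph that produces outliers occupies of order $\sqrt N$ vertices. To reach $k$ of order $N$, the copies must share vertices. We place them along the parallel classes of an affine plane.

\stmt{Lemma 1}\emph{Let $B$ be a symmetric matrix with $h$ nonzero entries, all equal to the same sign $\varepsilon=\pm1$, and with $\lam\ell(B)=-\tau<0$. Given $t>0$ and $0<\eta<1$, there are $K$ and $c_0>0$ with the following property. For $K\le k\le c_0N$, some symmetric $N\times N$ matrix $M$ with entries in $\{0,\varepsilon\}$ has $\lam k(M)\le-t\sqrt N$ and at most $(1+2\eta)^3\,ht^2Nk/(\ell\tau^2)$ nonzero entries.}

\smallskip\noindent\emph{Proof.} Blow-ups preserve $h/\tau^2$, so we may assume $\tau\ge3t$. Constants $C$ may depend on $B,t,\eta$. Choose a prime $r$ with
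\[
(1+\eta)t\sqrt N\le r\tau\le(1+2\eta)t\sqrt N\ .
\]
Then $r^2\le N$. We index $r^2$ rows by $\mathbb F_r^2$ and leave the other rows zero. For $d\in\mathbb F_r$ put $\pi_d(v)=v_1+dv_2$. If $d\ne d'$, then $(\pi_d,\pi_{d'})$ is a bijection of $\mathbb F_r^2$.

Distribute $n=\lceil(1+\eta)k/\ell\rceil$ copies of $B$ as diagonal blocks of $r\times r$ matrices $B_1,\dots,B_D$, padded with zeros. This needs $D\le1+Ck/\sqrt N$ matrices, and $D\le r$ for small $c_0$. Set
\[
M_d(v,v')=B_d(\pi_dv,\pi_dv'),\qquad \widetilde M=\sum_{d=1}^DM_d\ .
\]
Let $V_d$ consist of the functions $f\circ\pi_d$, where $f$ has sum zero and lies in the spectral subspace of $B_d$ for $(-\infty,-\tau]$. For $d'\ne d$, such a function sums to zero on each fibre of $\pi_{d'}$. It is therefore orthogonal to $V_{d'}$ and annihilated by $M_{d'}$. On $V_d$ we have $M_d\preceq-r\tau$. Thus $\widetilde M\preceq-r\tau$ on $\bigoplus_dV_d$, which has dimension at least $n\ell-D$.

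Write $\nu=|\widetilde M(v,v')|$. By the bijection property, the supports of $M_d$ and $M_{d'}$ meet in exactly $|\operatorname{supp}B_d|\,|\operatorname{supp}B_{d'}|$ positions. Hence $\sum_{v,v'}\nu(\nu-1)\le(nh)^2$. Obtain $M$ from $\widetilde M$ by erasing the entries with $\nu\ge2$. Then $\|M-\widetilde M\|_2^2\le2(nh)^2$, so $M-\widetilde M$ has at most $Ck^2/N$ eigenvalues above $\eta t\sqrt N$. By Weyl's inequality, $M$ has at least
\[
(1+\eta)k-1-Ck/\sqrt N-Ck^2/N\ge k
\]
eigenvalues in $(-\infty,-t\sqrt N]$, for large $K$ and small $c_0$. It has at most $r^2nh$ nonzero entries.\done

\medskip
Let $\Lambda^*$ be the Legendre transform of $\Lambda$. By duality, $\inf_{\pm y>0}\Lambda^*(y)/y^2=1/(2a_\pm)$. Put $\varepsilon=+1$ if $\rho<1$ and $\varepsilon=-1$ if $\rho=1$. Choose $y$ of sign $\varepsilon$ with $\Lambda^*(y)/y^2<(1+\eta)/2a$. After shrinking $y$ slightly, we may assume that it is the mean of an exponential tilt of $\xi$. Let $t=(1+\eta)x/|y|$.

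If $\rho<1$, part (c) provides $\ell$ and an adjacency matrix $B$ with $h/(\ell\tau^2)\le1+\eta$. For $k\ge K$ take $M$ from Lemma 1. For each of the finitely many $k<K$, let $M$ be the $\lceil t\sqrt N/|\lam k(\Gamma)|\rceil$-fold blow-up of a graph $\Gamma$ that nearly attains $m_k$, padded with zeros. In both cases $\lam k(M)\le-t\sqrt N$, and the number $L$ of nonzero entries above the diagonal satisfies
\[
L\le\tfrac12(1+\mathcal O(\eta))\,m_kt^2N\ .
\]
If $\rho=1$, use instead the $1\times1$ matrix $B=(-1)$ and, for $k<K$, minus the $k\times k$ identity. The same bound then holds with $k$ in place of $m_k$.

Let $\mathcal Q$ be the law under which these $L$ entries of $X$ are tilted to mean $y$. The mean of $X$ differs from $|y|M$ by a diagonal matrix of norm at most $|y|$. The centered matrix $W$ has independent, uniformly sub-Gaussian entries. Let $U$ contain the $k$ lowest eigenvectors of $M$. A $1/4$-net of the unit sphere of $\mathbb R^k$ shows that $\|U^TWU\|\le C\sqrt k$ with $\mathcal Q$-probability at least $3/4$. On this event, for small $c_0$,
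\[
U^TXU\preceq-(1+\eta)x\sqrt N+|y|+C\sqrt k\le-x\sqrt N\ .
\]
By Chebyshev's inequality, $\ln(\de\mathcal Q/\de\Prob)\le L\Lambda^*(y)+C\sqrt L$ with $\mathcal Q$-probability at least $3/4$. Therefore
\[
\Prob[\lam k(H)\le-x]\ge\tfrac12\exp\big(-L\Lambda^*(y)-C\sqrt L\big)\ .
\]
Taking $\eta$ and then $c_0$ small proves (b).\done

\stmt{D. The deformed GOE}The function $J_x(u)$ is Ma\"ida's rate for the GOE with one spike \cite{Maida}, extended to spikes of sublinear rank in \cite{HK}. We give direct proofs of the two estimates we need. The first holds for all $k$, $N$ and all deformations. It extends a Gaussian comparison used by Stojnic \cite{Stojnic} for a single extreme eigenvalue.

\stmt{Lemma 2}\emph{Let $A$ be a deterministic symmetric matrix with eigenvalues $\alpha_1\le\dots\le\alpha_N$. If $-\alpha_i<w_i\le z_i$ for $1\le i\le k$, then}
\begin{equation}
\Prob[\lam k(G+A)\le-x]\le\exp\Big(-\frac N2\sum_{i=1}^k\int_{w_i}^{z_i}\Big[x-y-\frac1N\sum_{j\ge i}\frac1{y+\alpha_j}\Big]\de y\Big)\ .\label{slep}
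\end{equation}

\noindent\emph{Proof.} By orthogonal invariance, take $A=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$. Let $W_i$ be spanned by the coordinates $i,\dots,N$. Let $\mathcal U$ be the set of orthonormal families $v=(v_1,\dots,v_k)$ with $v_i\in W_i$. Any $k$-dimensional subspace meets $W_i$ in dimension at least $k-i+1$. Choosing $v_k,v_{k-1},\dots,v_1$ in turn, we find a basis of it in $\mathcal U$. So if $\lam k(G+A)\le-x$, some $v\in\mathcal U$ has $-\langle v_i,(G+A)v_i\rangle\ge x$ for every $i$.

Put $t_i=z_i-w_i$. With independent standard Gaussian scalars $\gamma_i$ and vectors $g_i$, define
\[
\mathcal X_v=-\sum_it_i\langle v_i,Gv_i\rangle+\sqrt{\frac2N}\sum_it_i\gamma_i,\qquad
\mathcal Y_v=\frac2{\sqrt N}\sum_it_i\langle g_i,v_i\rangle,\qquad h_v=-\sum_it_i\langle v_i,Av_i\rangle\ .
\]
Then
\[
\E\,\mathcal X_v\mathcal X_{v'}=\frac2N\Big[\sum_{i,j}t_it_j\langle v_i,v_j'\rangle^2+\sum_it_i^2\Big]\ge\frac4N\sum_it_i^2\langle v_i,v_i'\rangle=\E\,\mathcal Y_v\mathcal Y_{v'}\ ,
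\]
with equality for $v=v'$. For a unit vector $v_i\in W_i$, completing the square gives
\[
\frac2{\sqrt N}\langle g_i,v_i\rangle-\langle v_i,Av_i\rangle\le z_i+\frac1N\sum_{j\ge i}\frac{g_{ij}^2}{z_i+\alpha_j}\ .
\]
The inequalities of Markov and Slepian now give
\[
\Prob[\lam k(G+A)\le-x]\prod_i\e^{Nt_ix/2+Nt_i^2/4}
\le\E\,\e^{\frac N2\max(\mathcal X+h)}\le\E\,\e^{\frac N2\max(\mathcal Y+h)}
\le\prod_i\e^{Nt_iz_i/2}\prod_{j\ge i}\Big(\frac{z_i+\alpha_j}{w_i+\alpha_j}\Big)^{1/2}.
\]
This is \eqref{slep}.\done

\medskip
The reverse estimate uses a block version of the tridiagonal approach to large deviations \cite{GNR}. Let $G^{(n)}$ be the $n\times n$ corner of $G$, and $P$ the projection on its first $k$ coordinates. For $x>2$ define
\[
\mathcal C(u)=\lim_{c\to0}\ \sup\Big\{-\frac1{Nk}\ln\Prob[\lam k(G^{(n)}-uP)\le-x]\ :\ 1\le k\le cN,\ (1-c)N\le n\le N\Big\}\ .
\]

\stmt{Lemma 3}\emph{For all $u\ge0$ we have $\mathcal C(u)\le J_x(u)$.}

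\smallskip\noindent\emph{Proof.} Split $G^{(n)}$ into independent blocks $G_{11},G_{12},G_{22}$, with $G_{11}$ of size $k$. As $c\to0$, $\|G_{11}\|\to0$ in probability. So $\mathcal C(u)=0$ for $u>x$. Also $\mathcal C$ is non-increasing. We claim that, for $w>0$ and $u+d<x$,
\begin{equation}
\mathcal C(u)\le\frac{d^2}4+\frac{w-1-\ln w}2+\mathcal C\Big(\frac w{x-u-d}\Big)\ .\label{rec}
\end{equation}
Shift $G_{11}$ by $-d$ times the identity and multiply the variance of $G_{12}$ by $w'>w$. The relative entropy is at most $Nk[d^2/4+(w'-1-\ln w')/2]$. Under the new law, $D=x-u+G_{11}$ and $G_{12}G_{12}^T$ tend in norm, in probability, to $x-u-d$ and $w'$. So with probability tending to one, $D\succ0$ and
\[
G_{12}^TD^{-1}G_{12}\succeq u'P',\qquad u'=\frac w{x-u-d}\ ,
\]
where $P'$ is a rank $k$ projection independent of $G_{22}$. The Schur complement of $D$ in $x+G^{(n)}-uP$ is then $\preceq x+G_{22}-u'P'$. If the last matrix has $k$ non-positive eigenvalues, so has $x+G^{(n)}-uP$. Apply the entropy inequality to the event for $(G_{11},G_{12})$, use the orthogonal invariance of $G_{22}$, and let $w'\downarrow w$. This proves \eqref{rec}.

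With $d=0$ and $w=1$, \eqref{rec} shows that if $\mathcal C$ vanishes on $(u',\infty)$, then it vanishes on $(x-1/u',\infty)$. The iteration $u'\mapsto x-1/u'$ started at $x$ converges to $\theta$, so $\mathcal C=0$ on $(\theta,\infty)$. Taking $w=1$ and $d\downarrow\theta-u$ then gives $\mathcal C(u)\le(\theta-u)^2/4$ for $u\le\theta$.

For $1/\theta<u<\theta$ choose $u'=x-1/u$, $d=u'-u$ and $w=u'/u$. Direct integration gives
\[
\frac{d^2}4+\frac{w-1-\ln w}2=\frac12\int_u^{u'}\Big(x-y-\frac1y\Big)\de y\ .
\]
So $\mathcal C(u)-J_x(u)\le\mathcal C(u')-J_x(u')$. The iterates increase to $\theta$, where the right side tends to zero.

Finally let $u\le1/\theta$. The steps $u\mapsto1/(x-u)$ cost nothing and converge to $1/\theta$. One more step, with $d=0$ and $w$ slightly above $1$, lands in $(1/\theta,\theta)$ at arbitrarily small cost. Hence $\mathcal C(u)\le J_x(1/\theta)=J_x(u)$.\done

\stmt{E. Proof of Theorem 1}We record three properties of the law \eqref{law}, writing $\Lambda_Y$ for its log-Laplace transform.
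\begin{itemize}
\item $a_+(Y)=b$. The upper bound holds because $Y$ is a $\sqrt b$-Lipschitz function of $g$. The lower bound follows from $(g-T)_+\ge g-T$ on letting $s\to\infty$.
\item $a_-(Y)\le b\,\E(g-T)_+^2$, because $\e^{-z}\le1-z+z^2/2$ for $z\ge0$. This tends to $0$ as $T\to\infty$.
\item $\Lambda_Y(s)/s^2\le\frac12\E[Y^2\e^{|sY|}]\to0$ as $T\to\infty$, uniformly for bounded $s$.
\end{itemize}

\stmt{Lemma 4}\emph{Fix $b,\eta,u>0$. If $T$ is large enough and $N\ge N_0(T)$, then for either sign and all $u_1,\dots,u_N\ge0$,}
\begin{align}
\Prob\big[\lam i(\pm S)\le-u_i-\eta\ \text{for every $i$ with }u_i>0\big]&\le\exp\Big(-\frac N{4b}\sum_iu_i^2\Big)\ ,\label{many}\\
\Prob[\lam1(S)\le-u-\eta]&\le\exp\Big(-\frac{Nu^2}{2b}\Big)\ .\label{one}
\end{align}

\noindent\emph{Proof.} The norm $\|S\|$ tends to $2\sqrt{\operatorname{Var}Y}$ and concentrates around its mean, so we may assume $\E\|S\|\le\eta$. Let $f=-\sum_iu_i\lam i(\pm S)$. By the Hoffman--Wielandt inequality, its squared Lipschitz constant in the underlying Gaussians is at most $(2b/N)\sum u_i^2$. Its mean is at most $\eta\sum u_i$. On the event in \eqref{many} it exceeds its mean by at least $\sum u_i^2$. This proves \eqref{many}.

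For \eqref{one} we show that the lowest eigenvector is nearly sparse. Put $Z=u^2/2b+1$. By \eqref{many}, $\|S\|\le L:=\eta+2\sqrt{bZ}$ outside an event of probability $2\e^{-ZN}$. Let $\zeta=\eta/(12L)$, let $\gamma>0$ be small, and set
\[
\mathcal B=\{v:|v|\le1,\ \|v\|_\infty\le(\gamma N)^{-1/2}\}\ .
\]
For $|w|\le1$, $v\in\mathcal B$ and $s>0$,
\[
\ln\E\,\e^{sN\langle w,Sv\rangle}=\sum_{i<j}\Lambda_Y\big(s\sqrt N(w_iv_j+w_jv_i)\big)\ .
\]
The arguments are bounded by $2s/\sqrt\gamma$ and their squares sum to at most $2s^2N$. The right side is thus at most $N$ once $T$ is large, depending on $s$ and $\gamma$. Take $1/4$-nets of the Euclidean ball and of $\mathcal B$, each in its own norm. For a large fixed $s$ we obtain
\[
\Prob\Big[\sup_{v\in\mathcal B}|Sv|>u\zeta^2\Big]\le81^N\e^{N-sNu\zeta^2/2}\le\e^{-ZN}\ .
\]

Outside these two events, let $v$ be a unit eigenvector with eigenvalue $\lambda\le-u-\eta$. Let $v''\in\mathcal B$ keep its coordinates of modulus at most $(\gamma N)^{-1/2}$. Then
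\[
|v''|^2=\langle v,v''\rangle=\lambda^{-1}\langle v,Sv''\rangle\le\zeta^2\ .
\]
So $v$ is within $2\zeta$ of a unit vector with at most $\gamma N$ nonzero coordinates. These sparse vectors have a $\zeta$-net with at most $(3\e/\gamma\zeta)^{\gamma N}$ points. Some net point $v_0$ satisfies $\langle v_0,Sv_0\rangle\le\lambda+6\zeta L\le-u-\eta/2$. By \eqref{oneframe} with $k=1$, applied to $S$, this has probability at most
\[
(3\e/\gamma\zeta)^{\gamma N}\exp\Big(-\frac{N(u+\eta/2)^2}{2(b+a_-(Y))}\Big)\ .
\]
Choosing $\gamma$ small, then $s$, then $T$ and $N$ large proves \eqref{one}.\done

\medskip
Now fix a small $\eta>0$. Constants $C$ depend only on $x$ and $b$. Note that $\Phi_b\le\Phi_{b/2}\le J_x(0)\le x^2/4$. Take $T$ so large that Lemma 4 holds for every positive $u$ in the grid $\eta\mathbb Z\cap[0,x]$. Put $m=\lceil4bx^2/\eta^2\rceil k$, and take $c_0$ so small that $m\le\eta^2N$. Let $\mathcal E$ be the event that $\lam m(S)>-2\eta$ and $\lam m(-S)>-2\eta$. By \eqref{many} with $u_1=\dots=u_m=\eta$,
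\begin{equation}
\Prob[\mathcal E^c]\le2\e^{-Nkx^2}\ .\label{bad}
\end{equation}

\emph{Upper bound on the probability.} Let $\alpha_i=\lam i(S)$. For $i\le k$ let $u_i$ be the largest grid point not exceeding $(-\alpha_i-\eta)_+$. Condition on $S$ in $\mathcal E$ and apply Lemma 2. If $u_i+3\eta<\theta$, take $w_i=\max(u_i+3\eta,1/\theta)$ and $z_i=\theta$. Otherwise take an interval of length zero. In the first case $-\alpha_i<u_i+2\eta$, so for $y\ge w_i$
\[
\frac1N\sum_{j\ge i}\frac1{y+\alpha_j}\le\frac1{y-2\eta}+\frac m{N\eta}\le\frac1y+C\eta\ .
\]
Since $J_x$ is Lipschitz, the conditional probability of $\lam k(H)\le-x$ is at most $\exp(-N\sum_i[J_x(u_i)-C\eta])$.

There are at most $(1+x/\eta)^k$ sequences $(u_i)$. By \eqref{many}, each has probability at most $\exp(-N\sum u_i^2/4b)$. Summing over them and using \eqref{bad} gives $R_N(k,x)\ge k(\Phi_b(x)-C\eta)$. For $k=1$ we may use \eqref{one} instead, which gives $R_N(1,x)\ge\Phi_{b/2}(x)-C\eta$.

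\emph{Lower bound on the probability.} Choose $K\ge2$ with $m_k\le(1+\eta)k$ for $k\ge K$. Let $u$ be a minimizer for $\Phi_b(x)$ if $k\ge K$, and for $\Phi_{b/2}(x)$ if $k=1$. Let $\mathcal F=\{\lam k(S)\le-u-\eta\}$. Theorem 2(b), applied to $S$, gives
\[
\Prob[\mathcal F]\ge\exp\big(-(1+\eta)Nm_k(u+\eta)^2/4b\big)\ .
\]
The exponent is at most $Nk(x^2/4+C\eta)$ in modulus. So $\Prob[\mathcal E\cap\mathcal F]\ge\Prob[\mathcal F]/2$ by \eqref{bad}.

Condition on $S$ in $\mathcal E\cap\mathcal F$. The spectral subspace of $S$ for $(-\infty,2\eta)$ has dimension $n\ge N-m$. On it, $S\preceq2\eta-uP$ for a projection $P$ of rank $k$. By interlacing, orthogonal invariance and Lemma 3 at $x+2\eta$, the conditional probability of $\lam k(H)\le-x$ is at least
\[
\Prob[\lam k(G^{(n)}-uP)\le-x-2\eta]\ge\e^{-Nk(J_x(u)+C\eta)}
\]
for small $c_0$. Hence $R_N(k,x)\le m_ku^2/4b+kJ_x(u)+Ck\eta$. This is at most $k(\Phi_b(x)+C\eta)$ for $k\ge K$. Since $m_1\le2$, it is at most $\Phi_{b/2}(x)+C\eta$ for $k=1$. Taking $C\eta\le\delta$ completes the proof.\done

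\stmt{F. Proof of Theorem 3}Here $\gamma,\gamma',C$ are positive absolute constants. Let $v=1/25$, let $s>0$ be small, and put $p=s^2$. Take $H=G+S$, where now the off-diagonal entries of $\sqrt NS$ equal $\pm\sqrt{v/p}$ with probability $p/2$ each, and $0$ otherwise. The edge of $H$ is $2\sqrt{1+v}$. We set $x=2\sqrt{1+v+s}\ge2\sqrt{1+v}+s/2$.

Let $z=(1+2v)/\sqrt{1+v}>1$. Define $f(\alpha)=1/(z+\alpha)$ for $\alpha\ge-3/4$, and continue it to the left along its tangent. Then $f$ is positive, convex and $16$-Lipschitz. We have $\|S\|\to2/5$ and, by the semicircle law, $N^{-1}\tr f(S)\to1/\sqrt{1+v}$ in probability. Note that $z+1/\sqrt{1+v}=2\sqrt{1+v}$.

Let $j=\lceil k/2\rceil$. The functions $-j^{-1}\sum_{i\le j}\lam i(S)$ and $N^{-1}\tr f(S)$ are convex in the entries of $\sqrt NS$. Their squared Lipschitz constants are at most $2/(Nj)$ and $512/N^2$. For large $N$, Talagrand's inequality gives
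\[
\Prob[\lam j(S)<-3/4]\le4\e^{-\gamma pNk},\qquad
\Prob\Big[\frac{\tr f(S)}N>\frac1{\sqrt{1+v}}+\frac s4\Big]\le4\e^{-\gamma ps^2N^2}\ .
\]
Outside these events apply Lemma 2, with the interval $[z,z+s/4]$ for $j\le i\le k$ and intervals of length zero otherwise. The integrand is at least $s/4-(y-z)$. The conditional probability of $\lam k(H)\le-x$ is therefore at most $\e^{-Nks^2/128}$. After decreasing $\gamma$, we obtain $\psi(c,x)\ge\kappa c$ for $c\le c_0$, with $\kappa=\gamma s^2$ and $c_0=s^2$.

Next raise the probability of a nonzero entry from $p$ to $p'=p(1+2s/v)$, keeping the values fixed. The relative entropy per entry is at most $(p'-p)^2/(p(1-p))\le Cs^4$. Under the new law $H$ has a semicircle distribution with edge $2\sqrt{1+v+2s}$. That distribution puts mass greater than $c_1=\gamma's^{3/2}$ below $-x$. The entropy inequality gives
\[
\psi(c_1,x)\le Cs^4=\frac{C\sqrt s}{\gamma\gamma'}\,\kappa c_1\ .
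\]
For small $s$ we have $c_0<c_1$, and the prefactor is below $\epsilon$.\done

\head{Conclusions}The matching between order statistics and extreme eigenvalues found in \cite{PC} does not extend to all sub-Gaussian Wigner matrices. It fails for entry laws arbitrarily close to the Gaussian, even when their sub-Gaussian constant is arbitrarily close to the variance. The cost per outlier can drop by a factor approaching two at any threshold outside the spectrum, and convexity in $c$ can fail by any factor.

We have proved that the factor two is optimal among all laws only in the limit $x\to\infty$. Whether $\Sigma(x)\ge\Psi(x)/2$ holds for every sub-Gaussian law at every $x$ outside the spectrum remains open. So does the exact constant in front of $k^{2/3}$, which for $\rho\to0$ lies between $3\cdot2^{-2/3}\approx1.89$ and $2$.

\end{document}
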